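\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\T}{\mathbb T}
\newcommand{\D}{\mathbb D}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\ord}{ord}

\begin{document}

\title{On Kac's Problem for Polynomial Operations of Genus at Least Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kac asked for an analog of the Cram\'er--L\'evy theorem in which multiplication of characteristic functions is replaced by another operation. Koirala showed that Kac's candidate fails, and asked which operations and families succeed. We prove such an analog for every polynomial operation with nonnegative coefficients whose general level curve has genus at least two. If the result of the operation is a finite signed mixture of convolution powers of one infinitely divisible law with bounded jumps, then so are both factors. This covers centered Gaussian mixtures and Poisson mixtures. For almost every operation of a given degree $d\ge5$, a pair of such convolution powers is determined by its image. The proof rests on a theorem of Mordell type for exponential sums with real frequencies.
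\end{abstract}

\maketitle

\section{Introduction}

By the theorems of Cram\'er \cite{Cra} and Raikov \cite{Rai}, Gaussian laws have only Gaussian factors and Poisson laws have only Poisson factors, up to translation. In Problem~178 of the \emph{Scottish Book} \cite{Mau}, Kac proposed a nonlinear analog, with the operation $(x^{-1}+y^{-1}-1)^{-1}$ in place of $xy$ and Laplace laws in place of Gaussian laws. Koirala \cite{Koi} disproved it, and recovered its conclusion for symmetric, geometrically infinitely divisible factors. He also raised the general problem behind it \cite[Sections 1 and 4]{Koi}.

\begin{question}\label{q:main}
For which maps $\Phi$ and which families $\cM$ of characteristic functions does $\Phi(f_1,f_2)\in\cM$ force the characteristic functions $f_1,f_2$ to lie in $\cM$?
\end{question}

In this paper an \emph{operation} is a nonconstant polynomial $\Phi(x,y)=\sum c_{mn}x^my^n$ with $c_{mn}\ge0$ and $\Phi(1,1)=1$. It acts on all pairs of characteristic functions: $\Phi(f_1,f_2)$ describes a sum that, with probability $c_{mn}$, consists of $m$ independent terms of one kind and $n$ of another. The \emph{genus} of a nonconstant $\Phi\in\C[x,y]$ is the geometric genus of a component of the curve $\{\Phi=c\}$ for general $c\in\C$. Multiplication has genus zero, and the level curves of Kac's function are rational as well. A general polynomial of degree $d$ has genus $(d-1)(d-2)/2$.

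Let $\gamma\not\equiv1$ be an infinitely divisible characteristic function \emph{with bounded jumps}, meaning that its L\'evy measure has bounded support. Let $\cM_\gamma$ be the family of characteristic functions of the form
\begin{align}
\sum_{k=1}^m c_k\gamma^{t_k},\qquad c_k,t_k\in\R.
\end{align}
This family is closed under every operation. If $\gamma$ is centered Gaussian, it contains all finite mixtures of centered Gaussian laws. If $\gamma$ is Poisson, it contains all finite mixtures of Poisson laws.

\begin{theorem}\label{thm:main}
Let $\Phi$ be an operation of genus at least two, and let $\gamma\not\equiv1$ be infinitely divisible with bounded jumps. If $f_1,f_2$ are characteristic functions and $\Phi(f_1,f_2)\in\cM_\gamma$, then $f_1,f_2\in\cM_\gamma$. Each member of $\cM_\gamma$ has only finitely many such representations.
\end{theorem}

No symmetry, divisibility or moment condition is imposed on the factors. For a typical operation the conclusion becomes exact.

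\begin{theorem}\label{thm:generic}
Let $\gamma$ be as above. Let $\Phi$ be an operation of degree $d\ge5$ whose coefficients $c_{mn}$, $0<m+n\le d$, are algebraically independent over $\Q$. If $a,b\ge0$ and $f_1,f_2$ are characteristic functions with
\begin{align}
\Phi(f_1,f_2)=\Phi(\gamma^a,\gamma^b),
\end{align}
then $f_1=\gamma^a$ and $f_2=\gamma^b$.
\end{theorem}

The hypothesis holds for Lebesgue almost every operation of degree $d$. So the phenomenon that Kac was looking for is common, although it does not occur in his example.

The classical proofs for products $f_1f_2$ and $f_1^{\alpha_1}f_2^{\alpha_2}$, for which see \cite{LO}, show that the factors have no zeros and then take logarithms. This step is not available for a general $\Phi$. We replace it with the following result. An \emph{exponential sum} is a finite sum $\sum c_ke^{\mu_ks}$ with $c_k\in\C$ and real \emph{frequencies} $\mu_k$.

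\begin{theorem}\label{thm:exp}
Let $\Phi\in\C[x,y]$ have genus at least two, and let $g$ be a nonconstant exponential sum. Let $\psi$ be an entire function with a holomorphic right inverse on some half-plane $\{\Im s>t_0\}$, for instance $\psi(z)=z$. Then every entire solution $f:\C\to\C^2$ of $\Phi(f)=g\circ\psi$ has the form $f=F\circ\psi$, where $F$ is a pair of exponential sums.
\end{theorem}

For one unknown and $\psi(z)=z$, the corresponding statement is due to Ritt \cite{Rit}. Theorem~\ref{thm:exp} is a transcendental counterpart of the theorem of Manin \cite{Man} and Grauert \cite{Gra} on Mordell's conjecture over function fields.

If the frequencies of $g$ span an $n$-dimensional space over $\Q$, the theorem asserts that certain entire curves in an $(n+1)$-dimensional variety, fibered over $(\C^*)^n$, are algebraically degenerate. Statements of this kind belong to the circle of the Green--Griffiths--Lang conjecture. Finite covers of tori are treated in \cite{NWY}, and \cite{Yam} bounds the growth of holomorphic curves in families of curves. A proof of the conjecture for projective surfaces has recently appeared \cite{ECS}. Our case $n=1$ is also a statement about a surface. The main point here is that $n$ is arbitrary, as it must be if the variances or intensities in a mixture are to be arbitrary.

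Section~\ref{sec:counter} shows that two features of Theorem~\ref{thm:main} cannot be removed. Section~\ref{sec:general} collects facts on level curves and exponential sums. In Section~\ref{sec:exp} we prove Theorem~\ref{thm:exp}, by showing first that a solution is almost periodic and then that it depends analytically on the phases of $g$. Section~\ref{sec:prob} deduces Theorems~\ref{thm:main} and~\ref{thm:generic} and lists some questions that remain open. Appendix~\ref{sec:appendix} contains a lemma on overdetermined analytic equations.

\section{Counterexamples}\label{sec:counter}

In this section $\gamma(\xi)=e^{-\xi^2/2}$. The first example shows that the condition on the genus cannot be replaced by a condition on the degree.

\begin{proposition}
For every $n\ge1$, the genus zero operation $\Phi=(x+y^n)/2$ admits characteristic functions $f_1,f_2$ with $\Phi(f_1,f_2)=\gamma^n$ and $f_2\notin\cM_\gamma$.
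\end{proposition}

\begin{proof}
Let $f_2$ correspond to a density that has a jump and is at most $2^{1/n}$ times the standard normal density. Then $f_1=2\gamma^n-f_2^n$ is a characteristic function.
\end{proof}

The second example shows that signed mixtures are needed even when the given law is an ordinary mixture.

\begin{proposition}
For the genus three operation $\Phi=(x^4+y^4)/2$, there is an $f\in\cM_\gamma$ with a negative coefficient such that $\Phi(f,f)$ is a convex combination of powers of $\gamma$.
\end{proposition}

\begin{proof}
Let $p(t)=(t+t^2-\varepsilon t^3+t^4+t^5)/(4-\varepsilon)$ with $\varepsilon>0$ small. The density of $\gamma^3$ is at most twice that of $\gamma^4$, so $f=p(\gamma)$ is a characteristic function. The coefficients of $t^2,\dots,t^{10}$ in $p^2$ are positive for $\varepsilon=0$, and hence for small $\varepsilon$. Thus $p^4$ has nonnegative coefficients.
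\end{proof}

\section{Some generalities}\label{sec:general}

Hyperbolic metrics have curvature $-1$, and $\rho_W$ denotes the hyperbolic density of a plane domain $W$. Laplacians are taken in the sense of distributions.

\subsection{Level curves}

Let $\Phi\in\C[x,y]$ have genus at least two, and assume that its general level curve is irreducible. For a suitable finite set $B\subset\C$ with $|B|\ge2$, the smooth completions of the level curves form a smooth projective family
\begin{align}
\Phi:X\to\C\setminus B.
\end{align}
We also arrange that the added points form a curve $X_\infty$ which is unramified over $\C\setminus B$. Thus $X\setminus X_\infty\subset\C^2$. The family is \emph{isotrivial} if all its fibers are isomorphic.

\begin{lemma}[Noguchi \cite{Nog}]\label{lem:noguchi}
There is an algebraic embedding $X\subset\mathbb P^M$ and a constant $C$ such that the Fubini--Study form $\omega$ satisfies $F^*\omega\le C\rho_W^2\,dA$ for every hyperbolic domain $W$ and every holomorphic $F:W\to X$.
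\end{lemma}

We recall the reason. Over a finite unramified Galois cover of $\C\setminus B$, the family has a projective stable model. If the inequality failed there, Brody's lemma would give a nonconstant entire curve in a fiber. By Hurwitz's theorem it would avoid the nodes, contradicting stability. One then passes to the quotient by the Galois group.

By the big Picard theorem for hyperbolically imbedded spaces \cite[Chapter 6]{Kob}, holomorphic maps from a punctured disc to $X$ extend as maps to $\mathbb P^M$. We write $\ch(P,Q)=\|P\wedge Q\|/(\|P\|\|Q\|)$ for the chordal distance on $\mathbb P^M$.

Identify the universal cover of $\C\setminus B$ with the unit disc $\D$. By Bers \cite{Bers}, the universal cover of $X$ is a holomorphic map
\begin{align}
\pi:\{(u,\zeta):u\in\D,\ \zeta\in\Omega_u\}\to X,
\end{align}
where the $\Omega_u\subset\C$ are quasidiscs whose boundaries move holomorphically with $u$. This motion extends to the sphere \cite{Slo}, with Beltrami coefficients holomorphic in $u$ \cite{BR}. Let $\kappa(u,\zeta)$ be the hyperbolic density of $\Omega_u$.

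Parts (a) and (c) of the next lemma are forms of known positivity results; compare \cite{Bern,HMY,Wol}. We give a direct proof.

\begin{lemma}\label{lem:distance}
Let $u:\D\to\D$ and $\zeta_1,\zeta_2:\D\to\C$ be holomorphic, with $\zeta_j(s)\in\Omega_{u(s)}$. Let $\delta(s)$ be the hyperbolic distance from $\zeta_1(s)$ to $\zeta_2(s)$ in $\Omega_{u(s)}$.
\begin{enumerate}
\item[(a)] The function $\log\kappa(u,\zeta_1)$ is subharmonic, and so is $\log\delta$ unless $\delta\equiv0$.
\item[(b)] The function $\log(1+\delta)$ is Lipschitz for the hyperbolic metric of $\D$, with an absolute constant.
\item[(c)] If $u$ is nonconstant and $\log\kappa(u,\zeta_1)$ is harmonic, then the family is isotrivial.
\end{enumerate}
\end{lemma}

\begin{proof}
The functions $\kappa$ and $\delta$ are continuous. Fix $s_0$, and let $m_s$ be the holomorphic motion carrying $\Omega_{u(s_0)}$ to $\Omega_{u(s)}$. Choose a conformal map $\phi$ from $\Omega_{u(s_0)}$ onto $\C\setminus(-\infty,0]$ that sends $\zeta_1(s_0)$ and $\zeta_2(s_0)$ to $e^{\delta(s_0)}$ and $e^{-\delta(s_0)}$. Let $w_s$ be the quasiconformal map of the sphere that fixes $0,-1,\infty$ and has the Beltrami coefficient of $m_s\circ\phi^{-1}$. By the Ahlfors--Bers theorem, $w_s$ is holomorphic in $s$. The map
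\begin{align}
\phi_s=w_s\circ\phi\circ m_s^{-1}
\end{align}
is univalent on $\Omega_{u(s)}$ and omits $0$ and $-1$.

The function $\phi_s(\zeta)$ is jointly holomorphic. Indeed, $\phi_s(m_s(\zeta))$ is holomorphic in $s$ for each $\zeta$. Taking difference quotients in $\zeta$ repeatedly shows the same for all Taylor coefficients of $\phi_s$ at $m_s(\zeta)$.

Put $a_j(s)=\phi_s(\zeta_j(s))$. Koebe's one-quarter theorem gives $|\phi_s'/\phi_s|\le2\kappa$. Hence
\begin{align}\label{eq:support}
\kappa(u,\zeta_1)\ge\tfrac12\bigl|(\phi_s'/\phi_s)(\zeta_1)\bigr|,
\qquad
\delta\ge\tfrac12|\log a_1-\log a_2|,
\end{align}
with equality at $s_0$. The right-hand sides are moduli of holomorphic functions, which proves (a).

Landau's inequality for functions omitting $0$ and $-1$ gives $|a_j'/a_j|\le C(1+\delta)\rho_\D$ at $s_0$. By \eqref{eq:support}, all lower directional derivatives of $\log(1+\delta)$ at $s_0$ are at least $-C\rho_\D(s_0)$. As $s_0$ is arbitrary, (b) follows.

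Under the hypothesis of (c), the maximum principle forces equality in the first part of \eqref{eq:support} for all $s$. Then $\phi_s(\Omega_{u(s)})$ is the complement of a ray from $0$, and this ray contains $-1$. So $\phi_s$ conjugates the deck transformations of the fiber into automorphisms of a fixed slit plane. These depend holomorphically on $s$ and are therefore constant. The fibers over an open set are thus isomorphic, and so are all fibers.
\end{proof}

\subsection{Exponential sums}

Write a nonconstant exponential sum as $g(s)=G(\lambda s)$, where $\lambda\in\R^n$ has rationally independent coordinates and $G(\theta)$ is a Laurent polynomial in $e^{\theta_1},\dots,e^{\theta_n}$. Put
\begin{align}
\T=\C^n/2\pi i\Z^n,\qquad g_\theta(s)=G(\theta+\lambda s),\qquad \partial=\sum\lambda_j\frac{\partial}{\partial\theta_j}.
\end{align}
Translation of $s$ by $it$ corresponds to the flow $\theta\mapsto\theta+it\lambda$. This flow is minimal on each real torus $\T_x=\{\Re\theta=x\}$ and on each connected finite cover of $\T_x$.

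We use the classical description of the zeros of an exponential sum with at least two terms \cite{Lan}. They lie in a vertical strip. The number of them with $t_1<\Im s<t_2$ is $w(t_2-t_1)/2\pi+O(1)$, where $w$ is the difference of the extreme frequencies and the error depends only on the number of terms.

\begin{lemma}\label{lem:ritt}
Let $v$ be holomorphic on $\{\Im s>t_0\}$ and algebraic over $\C(g)$. Then $v(s)=V(\lambda s)$, where $V$ is a Laurent polynomial in $e^{\theta_1/N},\dots,e^{\theta_n/N}$ for some $N$.
\end{lemma}

\begin{proof}
If $v$ is entire, it is a finite sum of exponentials by Ritt's theorems \cite{Rit}. Since $v$ is algebraic over $\C(g)$, its frequencies lie in the rational span of those of $g$.

In general, let $P(g,v)=0$ with $P$ irreducible. Choose $t_j\to\infty$ and $\theta_j\to0$ with $\theta_j\equiv it_j\lambda$ in $\T$. The translates $v(\cdot+it_j)$ are bounded on each circle that avoids the zeros of the leading coefficient of $P(g,\cdot)$. So a subsequence converges to an entire root $V(\lambda s)$, and $P(G,V)=0$ identically. For large $j$, the functions $v(s+it_j)$ and $V(\theta_j+\lambda s)$ solve the same equation and are close on a disc where its roots stay separated. Hence they are equal.
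\end{proof}

Let $G_*$ be the product of the distinct irreducible factors of $\prod_{b\in B}(G-b)$ in the ring of Laurent polynomials. Then $\Sigma_\theta=g_\theta^{-1}(B)$ is the zero set of $G_*(\theta+\lambda s)$.

From now on $\Re\theta$ ranges over an arbitrary fixed compact set, and all constants are uniform in $\theta$. Choose $a$ so large that $\Sigma_\theta\subset\{|\Re s|<a-2\}$. By the count of zeros, there are $r_0\in(0,1)$ and heights $t_k\in[4k,4k+1]$, $k\in\Z$, such that the lines $\Im s=t_k$ have distance at least $r_0$ from $\Sigma_\theta$. They cut the strip $|\Re s|\le a$ into \emph{rectangles}. The \emph{frame} of a rectangle consists of its points within $r_0/2$ of the boundary, and the rest is its \emph{core}.

Given $\eta>0$, call $\sigma\in\Sigma_\theta$ \emph{good} if $|\partial G_*(\theta+\lambda\sigma)|>\eta$. A rectangle is \emph{good} if all points of $\Sigma_\theta$ in it are good, and \emph{bad} otherwise. A good point is separated from the rest of $\Sigma_\theta$ by a distance depending only on $\eta$. When $n>1$, points of $\Sigma_\theta$ may come arbitrarily close to each other. The next lemma says that this happens rarely.

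\begin{lemma}\label{lem:rare}
For every $\beta>0$ there are $\eta>0$ and $\ell_0$ such that at most $\beta\ell$ among any $\ell\ge\ell_0$ consecutive rectangles are bad.
\end{lemma}

\begin{proof}
If a Laurent polynomial $P$ divides $\partial P$, comparison of Newton polytopes gives $\partial P=cP$, so $P$ is a monomial. Hence $G_*$ and $\partial G_*$ are coprime, and $Z=\{G_*=\partial G_*=0\}$ has dimension at most $n-2$.

Let $E_\eta\subset\T$ be the closed set of $\theta$ such that $G_*=0$ and $|\partial G_*|\le\eta$ at $\theta+\lambda s$ for some $|s|\le a+5$. The set $E_0$ lies in a holomorphic image of $Z\times\C$, hence in countably many complex submanifolds of positive codimension. It therefore meets each $\T_x$ in a compact null set.

For fixed $x$, choose a continuous function $\chi\ge0$ of $\Im\theta$ that has mean less than $\beta/2$ and equals $1$ near this null set. If $\eta$ and $|\Re\theta-x|$ are small, then $\chi=1$ at all $\theta\in E_\eta$. If the $k$th rectangle is bad, then $\theta+it\lambda\in E_\eta$ for $4k\le t\le4k+4$. Weyl's uniform equidistribution theorem now gives the claim for $\Re\theta$ near $x$, and compactness finishes the proof.
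\end{proof}

An isotrivial family is a flat bundle with fiber a curve $Y$ and with monodromy in the finite group $\operatorname{Aut}Y$. Let $m_b$ be the order of its monodromy around $b\in B$.

\begin{definition}
The pair $(\Phi,G)$ is \emph{split} if the family is isotrivial and, for each $b\in B$, every irreducible factor of $G-b$ has multiplicity divisible by $m_b$.

If the family is isotrivial but the pair is not split, fix $b$ and a factor $P$ of $G-b$ violating this condition. Call a rectangle \emph{marked} if it contains a zero of $P(\theta+\lambda s)$. If the family is not isotrivial, call every rectangle marked.
\end{definition}

If the pair is not split, the count of zeros gives $\alpha>0$ such that, for large $\ell$, at least $\alpha\ell$ among any $\ell$ consecutive rectangles are marked.

\begin{lemma}\label{lem:liouville}
Suppose that $(\Phi,G)$ is not split, and let $c,A>0$. If $\eta$ is small enough in terms of $c$ and $A$, then no function $U$ has all of the following properties.
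\begin{enumerate}
\item[(i)] $U$ is subharmonic on an upper half-plane with the cores of the bad rectangles removed, and $U(s)\le O(\log(2+|s|))$.
\item[(ii)] $\Delta U$ has mass at least $c$ inside each good marked rectangle of this half-plane.
\item[(iii)] On each bad rectangle of this half-plane there is a function $U'\le0$ such that $\Delta U'$ is a measure with negative part of mass at most $A$, and $U'-A\le U\le U'+A$ on the frame.
\end{enumerate}
The same holds for lower half-planes.
\end{lemma}

\begin{proof}
On the frame of a bad rectangle, replace $U$ by $\max(U-2A\chi,U'-A)$, where $\chi$ is a smooth cutoff equal to $0$ near the outer edge and $1$ near the inner edge. On the core use $U'-A$. The new function, still called $U$, is defined on a half-plane and keeps the upper bound in (i). The negative part of $\Delta U$ lies in the bad rectangles and has mass at most $CA$ in each, where $C$ does not depend on $\eta$.

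By Lemma~\ref{lem:rare}, we can choose $\eta$ and $\ell$ so that each block of $\ell$ consecutive rectangles carries positive mass at least $c\alpha\ell/2$ and negative mass at most $c\alpha\ell/4$.

We now apply Carleman's formula. After a translation, $U$ is defined near $\{\Im s\ge0\}$. Let $w_R(s)=\Im s\,(|s|^{-2}-R^{-2})$ on the upper half-disc of radius $R$ and $w_R=0$ elsewhere, and multiply $w_R$ by a fixed cutoff vanishing near $0$. Outside a fixed disc, $\Delta w_R$ is a positive measure on the boundary of the half-disc, with density $O(|s|^{-2})$. Therefore
\begin{align}
\int w_R\,\Delta U=\int U\,\Delta w_R\le O(1)\qquad(R\to\infty).
\end{align}
On the other hand, $w_R$ varies by $O(k^{-2})$ on the $k$th block, and $w_R\ge1/(2|s|)$ in the strip for $1\ll|s|<R/2$. Summing over the blocks shows that the left-hand side tends to infinity, a contradiction.
\end{proof}

\section{A positive result for exponential sums}\label{sec:exp}

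We keep the notation of Section~\ref{sec:general}. Until Section~\ref{sec:proof} we assume that $(\Phi,G)$ is not split.

A \emph{section} over an open set $W\subset\C$, with parameter $\theta$, is a holomorphic map $F:W\setminus\Sigma_\theta\to X$ with $\Phi(F)=g_\theta$. By Lemma~\ref{lem:noguchi}, sections form a normal family, also when $\theta$ varies. A \emph{vertical field} along $F$ is a holomorphic vector field $H$ along $F$ that is tangent to the fibers. We write $\|H\|$ for its hyperbolic length.

Suppose that two sections are joined by a continuously varying homotopy class of paths in the fibers. We call the length $\delta$ of the geodesic in this class a \emph{distance function}. Lemma~\ref{lem:distance} applies to it on the universal cover of its domain. By part (b), $\log\delta\le O(\log\log(1/|s-\sigma|))$ near an isolated puncture $\sigma$. Thus $\log\delta$ extends subharmonically across such a puncture.

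\subsection{Almost periodicity}

\begin{lemma}\label{lem:mass}
There are $c,\delta_0>0$, independent of $\eta$, with the following property. Let $U$ be subharmonic in the interior of a good marked rectangle. Suppose that, off $\Sigma_\theta$, either $U=\log\|H\|$ for a vertical field $H$, or $U=\log\delta$ for a distance function $\delta\le\delta_0$. Then $\Delta U$ has mass at least $c$.
\end{lemma}

\begin{proof}
Suppose first that the family is not isotrivial. The rectangle contains a unit disc in $\{\Re s>a-2\}$. Fix a bump function $0\le\chi\le1$ supported in it. By normality and Lemma~\ref{lem:distance}(a),(c), there is $c>0$ such that
\begin{align}
\int\chi\,\Delta\log\kappa(u,\zeta_1)\ge2c
\end{align}
for every lift $(u,\zeta_1)$ of a section over this disc. For a vertical field, $U=\log\kappa+\log|h|$ with $h$ holomorphic. For a distance function, Koebe's distortion theorem gives $U=\log\kappa+\log|\zeta_1-\zeta_2|+O(\delta_0)$. In both cases $\int\chi\,\Delta U\ge c$ if $\delta_0$ is small.

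Suppose next that the family is isotrivial. The rectangle contains a good zero $\sigma$ of $P$, so the monodromy around $\sigma$ is an automorphism $\tau\ne1$ of $Y$. In the variable $t=(s-\sigma)^{1/m_b}$, a section becomes a map into $Y$. It extends to $t=0$, where its value is a fixed point of $\tau$. If $\delta_0$ is small, two sections at distance at most $\delta_0$ reach the same fixed point, so $\delta=O(|t|)$. A bounded vertical field extends to a vector fixed by $d\tau\ne1$, so $\|H\|=O(|t|)$. In both cases $\Delta U$ has an atom of mass at least $2\pi/m_b$ at $\sigma$.
\end{proof}

For two sections put
\begin{align}
d_t(F,\tilde F)=\int_{|s-it|<1}\ch\bigl(F(s),\tilde F(s)\bigr)\,dA(s).
\end{align}

\begin{proposition}\label{prop:halfline}
There is $\varepsilon>0$ with the following property. If two sections over an upper half-plane have the same parameter and $d_t(F,\tilde F)\le\varepsilon$ for all large $t$, then $F=\tilde F$. The same holds for lower half-planes and $t\to-\infty$.
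\end{proposition}

\begin{proof}
Suppose that $F\ne\tilde F$, and put $U'=\log\ch(F,\tilde F)\le0$. Both sections extend across $\Sigma_\theta$ as maps to $\mathbb P^M$, and $\Delta U'\ge-C(F^*\omega+\tilde F^*\omega)$.

Let $\rho$ be the hyperbolic density of the $r_0$-neighborhood of a rectangle, with $\Sigma_\theta$ removed. The number of punctures is bounded, and $\log\rho$ is bounded near the boundary of the rectangle. Since $\Delta\log\rho$ equals $\rho^2\,dA$ minus an atom of mass $2\pi$ at each puncture, the rectangle has bounded $\rho$-area. By Lemma~\ref{lem:noguchi}, the negative part of $\Delta U'$ has bounded mass in each rectangle. Over the frames, small hyperbolic and chordal distances in the fibers are uniformly comparable. These two bounds give a constant $A$ independent of $\eta$. Fix $\eta$ by Lemma~\ref{lem:liouville}, with $c$ from Lemma~\ref{lem:mass}.

Choose $r<r_0/4$ such that each good point has distance more than $4r$ from the rest of $\Sigma_\theta$. Let $N$ be the union of all sufficiently high rectangles, with two kinds of sets removed: the cores of the bad rectangles, and the $r$-discs about the points of $\Sigma_\theta$ in the good ones. By normality and the identity theorem, the fiber distance between $F$ and $\tilde F$ is as small as we wish on $N$ if $\varepsilon$ is small.

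The shortest geodesics then define a continuous family of homotopy classes over $N$. It extends over the punctured $r$-discs and over the two quadrants on either side of $N$, since the resulting set deformation retracts onto $N$. Let $\delta$ be the corresponding distance function and $U=\log\delta$.

The function $U$ is subharmonic, also across the punctures. In particular $\delta\le\delta_0$ throughout the good rectangles. Lemma~\ref{lem:distance}(b), applied in slightly larger quadrants, gives $U\le O(\log(2+|s|))$. With Lemma~\ref{lem:mass}, all three properties in Lemma~\ref{lem:liouville} hold, a contradiction.
\end{proof}

Let $\cS$ be the space of pairs $(\theta,F)$, where $\theta\in\T$ and $F$ is a section over $\C$ with parameter $\theta$. Convergence means that $\theta_j\to\theta$ and $F_j\to F$ locally uniformly off $\Sigma_\theta$. The projection $\cS\to\T$ is proper by normality. Let $\cE\subset\cS$ consist of the pairs for which $F$ is an entire map into $\C^2$.

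The first step below is Schwartzman's argument that a positively expansive homeomorphism of a compact metric space lives on a finite set; see \cite{CK}.

\begin{proposition}\label{prop:cover}
\begin{enumerate}
\item[(a)] The projection $\cS\to\T$ is locally injective, and it is a finite covering over each $\T_x$.
\item[(b)] The set $\cE$ is closed in $\cS$.
\item[(c)] Every holomorphic map $F$ from an upper half-plane to $\C^2$ with $\Phi(F)=g_\theta$ extends to an entire map.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) We claim that $d_0$ is bounded below on pairs of distinct sections over $\C$ with the same parameter. Otherwise, take such pairs with $d_0\to0$. By Proposition~\ref{prop:halfline}, the $j$th pair has a first time $t_j>0$ with $d_{t_j}=\varepsilon$. By normality and the identity theorem, $t_j\to\infty$. Translate by $it_j$ and pass to a limit. We obtain a pair with $d_0=\varepsilon$ and $d_t\le\varepsilon$ for all $t\le0$, contrary to Proposition~\ref{prop:halfline}.

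The claim gives local injectivity. With properness, it also shows that the number of sections with parameter $\theta$ is finite and upper semicontinuous. This number is invariant under the minimal flow on $\T_x$, so it is constant on $\T_x$. Since the sections are uniformly separated, each section with parameter $\theta\in\T_x$ is a limit of sections with any given parameters $\theta_j\to\theta$ in $\T_x$. This proves (a).

(b) Let $(\theta_j,F_j)\in\cE$ converge to $(\theta,F)$. By Hurwitz's theorem, $F$ either avoids $X_\infty$ or lies in it. In the first case $F_j\to F$ uniformly on circles that avoid $\Sigma_\theta$, so $F$ is entire.

In the second case, $F$ lies in a component of $X_\infty$. Complete this component to an affine curve finite over $\C$. Its affine coordinates, evaluated along $F$, are entire and algebraic over $\C(g_\theta)$. By Lemma~\ref{lem:ritt} they are restrictions of Laurent polynomials, which satisfy the same algebraic relations. Restricting these to parallel lines gives sections in $X_\infty$ with parameters $\theta_j$ that converge to $F$. They differ from the $F_j$, which contradicts local injectivity.

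(c) Every sequence of translates $F(\cdot+it_j)$ with $t_j\to\infty$ has a subsequence converging to a section over $\C$. By (a), $\min_S d_t(F,S)\to0$ as $t\to\infty$, where $S$ runs over the sections over $\C$ with parameter $\theta$. These are uniformly separated in $d_t$, so the minimizing $S$ is eventually independent of $t$. Proposition~\ref{prop:halfline} gives $F=S$.

By (a) and minimality, $S$ is a limit of its own translates $S(\cdot+it_j)$ for some $t_j\to\infty$. Since $S$ does not lie in $X_\infty$, the first case of the argument for (b) shows that $S$ is entire.
\end{proof}

\subsection{Analytic dependence on the phases}

Let $(\theta_0,F)\in\cE$ and $x=\Re\theta_0$. By Proposition~\ref{prop:cover}(a), $F$ belongs to a continuous family of sections $F_\theta$, $\theta\in x+i\R^n$. This family is periodic under $2\pi iN\Z^n$ for some $N$, and
\begin{align}\label{eq:flow}
F_{\theta+it\lambda}(s)=F_\theta(s+it).
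\end{align}
By minimality and Proposition~\ref{prop:cover}(b), all $F_\theta$ are entire. By the maximum principle, periodicity and \eqref{eq:flow}, they are bounded on each vertical strip and depend continuously on $\theta$ in the supremum norm there.

\begin{proposition}\label{prop:analytic}
The map $\theta\mapsto F_\theta(0)$ is real analytic on $x+i\R^n$.
\end{proposition}

The linearization of the equation $\Phi(F_\theta)=g_\theta$ alone has a large kernel. We remove the kernel by also recording $F_\theta$ near the good points and near $\Re s=\pm\infty$, in coordinates in which the fiber does not depend on $\theta$.

\begin{proof}
It suffices to prove analyticity at $\theta_0$.

\emph{Step 1: transport maps.} Let $c_0$ be the constant term of $G$, and let $\mu$ be the largest nonzero frequency of $g$. Enlarging $a$, we may assume that
\begin{align}
L_\theta=\mu^{-1}\log(g_\theta-c_0)
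\end{align}
has derivative within $1/2$ of $1$ on $\{\Re s>a-2\}$, for all complex $\theta$ near $\theta_0$. Put $T_\theta=L_\theta^{-1}\circ L_{\theta_0}$ on $\{\Re s>a-1\}$. Define $T_\theta$ on the left in the same way, using the smallest nonzero frequency.

The $F_\theta$ are bounded on the strip. Hence the Euclidean and hyperbolic lengths of vertical vectors along them are comparable over the frames, within a factor $e^A$ independent of $\eta$. Fix $\eta$ by Lemma~\ref{lem:liouville} for this $A$, with $c$ from Lemma~\ref{lem:mass}.

Let $\sigma\in\Sigma_{\theta_0}$ be good. Near $\theta_0+\lambda\sigma$ we can write $G-b=v^m$ for some $b\in B$, where $v$ is holomorphic and $\partial v\ne0$. Define $T_\theta$ on $\{|s-\sigma|<2r\}$ by
\begin{align}
v(\theta+\lambda T_\theta(s))=v(\theta_0+\lambda s).
\end{align}
The points $\theta_0+\lambda\sigma$ lie in a compact subset of $\{G_*=0,\ \partial G_*\ne0\}\subset\T$. So one small $r$ and one neighborhood of $\theta_0$ work for all good $\sigma$.

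Let $V$ be the disjoint union of the half-planes $|\Re s|>a$ and the punctured discs $0<|s-\sigma|<2r$ about the good points. The map $T_\theta$ is holomorphic in $(\theta,s)$, and uniformly on $V$,
\begin{align}\label{eq:transport}
g_\theta\circ T_\theta=g_{\theta_0},\qquad T_\theta(s)=s+O(|\theta-\theta_0|).
\end{align}
Let $O_1\subset V$ be the union of the bands $a<|\Re s|<a+1$ and the annuli $r<|s-\sigma|<2r$. Let $O_2=\{a+1<|\Re s|<a+2\}$ and $W=\{|\Re s|<a+2\}$.

\emph{Step 2: the equations.} Lift $F$ to $(u,\zeta)$ on the union $\tilde V$ of the universal covers of the components of $V$. Let $\mathcal B$ be the Banach space of pairs of holomorphic maps $H:W\to\C^2$ and $h:\tilde V\to\C$ with finite norm
\begin{align}
\|(H,h)\|=\max\Bigl(\sup_W|H|,\ \sup_{\tilde V}\kappa(u,\zeta)|h|\Bigr).
\end{align}
For small $h$, Koebe's theorem shows that $\Pi(h)=\pi(u,\zeta+h)$ is defined and close to $F$ in the hyperbolic metric of the fibers.

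Over the annuli and over $\{a<|\Re s|<a+3\}$, the map $F$ stays in a compact subset of $X\setminus X_\infty$. So there $\Pi(h)$ is a bounded map into $\C^2$, and $|\Pi'(0)h|$ is uniformly comparable with $\kappa|h|$. Consider the equations
\begin{equation}\label{eq:system}
\begin{aligned}
\Phi(F+H)&=g_\theta&&\text{on }W,\\
(F+H)\circ T_\theta&=\Pi(h)&&\text{over }O_1,\\
F+H&=\Pi(h)\circ T_\theta^{-1}&&\text{on }O_2.
\end{aligned}
\end{equation}
They have the form $\cR(\theta,H,h)=0$, where $\cR$ takes values in a space of bounded functions. Near $(\theta_0,0,0)$ the map $\cR$ is bounded and pointwise holomorphic, hence holomorphic.

\emph{Step 3: solutions for $\theta\in x+i\R^n$.} Put $H_\theta=F_\theta-F$. By \eqref{eq:transport}, $F_\theta\circ T_\theta$ is a section over $V$ with parameter $\theta_0$. It converges to $F$ uniformly on $O_1$ as $\theta\to\theta_0$. The shortest geodesics over $O_1$ determine a distance function $\delta$ on $V$, and a lift $(u,\zeta+h_\theta)$ of $F_\theta\circ T_\theta$.

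We have $\sup_V\delta\le\sup_{O_1}\delta$. On the discs this is the maximum principle. On the half-planes it follows from Lemma~\ref{lem:distance}(a),(b) and the Phragm\'en--Lindel\"of theorem. Hence $(H_\theta,h_\theta)$ solves \eqref{eq:system} and tends to $0$ in $\mathcal B$.

\emph{Step 4: the linearization is bounded below.} Suppose not. Then there are $(H_j,h_j)$ of norm $1$ such that, uniformly,
\begin{align}
\nabla\Phi(F)\cdot H_j\to0\ \text{ on }W,\qquad H_j-\Pi'(0)h_j\to0\ \text{ over }O_1\cup O_2.
\end{align}
The function $\kappa|h_j|$ is bounded and subharmonic, and each component of $\tilde V$ is conformally a half-plane. So its supremum equals its supremum over $O_1$. This gives
\begin{align}
\sup\kappa|h_j|\le C\sup_{O_1}|H_j|+o(1),\qquad \sup_{O_2}|H_j|\le C\sup\kappa|h_j|+o(1).
\end{align}
Therefore $|H_j(s_j)|$ is bounded below at some points $s_j$ with $|\Re s_j|\le a+1$.

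Translate by $i\Im s_j$ and pass to a subsequence. The translates of $F$ converge to some $F_{\theta'}$. Those of $H_j$ converge on $W$ to a nonzero holomorphic map $H$, which satisfies $|H|\le1$ and is a vertical field along $F_{\theta'}$ off $\Sigma_{\theta'}$.

The $h_j$ represent vertical fields of hyperbolic length at most $1$, and their limits agree with $H$ over the bands and annuli. Every good point of $\Sigma_{\theta'}$ is a limit of translated good points of $\Sigma_{\theta_0}$. Hence $\|H\|\le1$ near each good point of $\Sigma_{\theta'}$, and $H$ continues to the half-planes $|\Re s|>a$ with $\|H\|\le1$.

By Lemmas~\ref{lem:distance}(a) and~\ref{lem:mass}, the functions $U=\log\|H\|$ and $U'=\log|H|$ have the three properties in Lemma~\ref{lem:liouville}. This is a contradiction.

Lemma~\ref{lem:analytic} in the appendix now shows that $(H_\theta,h_\theta)$ is real analytic near $\theta_0$.
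\end{proof}

\begin{proposition}\label{prop:algebraic}
If $(\theta_0,F)\in\cE$, then $F$ is a pair of exponential sums.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:analytic}, the Fourier series
\begin{align}
\mathbf F(\theta)=F_\theta(0)=\sum_{k\in\Z^n}a_ke^{k\cdot\theta/N}
\end{align}
has exponentially decaying terms for $\Re\theta$ in a ball about $x$. The $k$th coefficient of $\theta\mapsto F_\theta(s)$ is entire in $s$, and by \eqref{eq:flow} it equals $a_ke^{k\cdot\lambda s/N}$. So the terms of the series are bounded when $\Re\theta=x+t\lambda$, for each real $t$.

Taking geometric means, we see that the series converges for $\Re\theta\in O+\R\lambda$, where $O$ is a smaller ball about $x$. There $\Phi(\mathbf F)=G$ by the identity theorem. Thus $s\mapsto\mathbf F(\theta+\lambda s)$ is an entire solution for every complex $\theta$ near $\theta_0$.

We have shown that $\cE\to\T$ has a local section through each of its points. It is proper and locally injective by Proposition~\ref{prop:cover}, so it is a finite covering of the whole complex torus $\T$. Consequently, after enlarging $N$, the map $\mathbf F$ extends to a holomorphic function of $w=e^{\theta/N}\in(\C^*)^n$ with $\Phi(\mathbf F)=G$.

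Fix all the variables $w_j$ but one, at general values. Off a finite set, $\mathbf F$ maps the resulting line into $X$. By the big Picard theorem this map is algebraic, so $\mathbf F$ is a Laurent polynomial in the remaining variable. By Baire's theorem its degrees are bounded on an open set of values of the other variables, and hence everywhere. Thus $\mathbf F$ is a Laurent polynomial, and $F(s)=\mathbf F(\theta_0+\lambda s)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exp}}\label{sec:proof}

Let $z(s)$ be the right inverse of $\psi$ and put $F=f\circ z$, so that $\Phi(F)=g$ on a half-plane. It suffices to show that $F$ is a pair of exponential sums. Indeed, $f=F\circ\psi$ then holds on an open set, and hence everywhere.

By Bertini's theorem, $\Phi=Q\circ\Phi_0$, where $Q$ is a polynomial in one variable and $\Phi_0$ is a polynomial with irreducible general level curve. The genus of $\Phi_0$ is that of $\Phi$. By Lemma~\ref{lem:ritt}, $\Phi_0(F)$ is a nonconstant exponential sum, and there are at most $\deg Q$ possibilities for it. We may therefore assume that $\Phi=\Phi_0$.

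If $(\Phi,G)$ is not split, the result follows from Propositions~\ref{prop:cover}(c) and~\ref{prop:algebraic}. In this case there are only finitely many solutions, by Proposition~\ref{prop:cover}(a).

If $(\Phi,G)$ is split, the pullback of the flat bundle to $\C\setminus\Sigma_0$ has trivial monodromy around every puncture, so it is trivial. In this trivialization $f$ becomes a holomorphic map $\C\setminus\psi^{-1}(\Sigma_0)\to Y$. Since $Y$ has genus at least two, this map extends to $\C$ and is constant. Thus $F$ is a flat section. An isotrivial family becomes an algebraic product over a finite cover of the base, so the coordinates of $F$ are algebraic over $\C(g)$. Lemma~\ref{lem:ritt} finishes the proof. \qed

\section{A positive result for characteristic functions}\label{sec:prob}

Write $\gamma(\xi)=e^{\psi(i\xi)}$. Since the L\'evy measure $\nu$ has bounded support,
\begin{align}
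\psi(z)=bz+\tfrac12\sigma^2z^2+\int(e^{zt}-1-zt)\,\nu(dt)
\end{align}
is entire. On $\R$ it is convex, nonconstant and vanishes at $0$, so $\psi(\R)\supset[0,\infty)$.

\begin{lemma}\label{lem:branch}
The function $\psi$ has a holomorphic right inverse on some upper half-plane.
\end{lemma}

\begin{proof}
This is clear if $\nu=0$. Otherwise, after replacing $z$ by $-z$ if necessary, $\ell=\max\operatorname{supp}\nu$ is positive. For $\Re z\ge1$,
\begin{align}
\psi(z)=\int_{(\ell/2,\ell]}e^{zt}\,\nu(dt)+O\bigl(|z|^2e^{\ell\Re z/2}\bigr).
\end{align}
As $x\to\infty$, the measures $e^{xt}\nu(dt)$ on $(\ell/2,\ell]$ have mass $e^{(\ell-o(1))x}$ and concentrate at $\ell$. Hence $\psi(x+w)/\psi(x)\to e^{\ell w}$ locally uniformly in $w$.

On a half-strip $\{\Re z>x_0,\ |\Im z|<2\pi/\ell\}$, the derivative of $\log\psi$ is therefore close to $\ell$. So $\log\psi$ is univalent there, and by Rouch\'e's theorem its image contains a half-strip $\{\Re w>u_0,\ |\Im w|<\pi\}$. Composing its inverse with $\log s$ gives the required map.
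\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mu_j$ be the law of $f_j$. The law $\sum c_{mn}\,\mu_1^{*m}*\mu_2^{*n}$ has an entire characteristic function, so all its exponential moments are finite. Since $\Phi$ involves both variables, the same holds for $\mu_1$ and $\mu_2$. Their moment generating functions form an entire map $M$ with $\Phi(M)=g\circ\psi$, where $g$ is an exponential sum.

Suppose that $g$ is constant. Then $f_1^mf_2^n\equiv1$ whenever $c_{mn}>0$. So the $\mu_j$ are point masses at points $b_j$ with $mb_1+nb_2=0$ for all these $(m,n)$. A polynomial in a single monomial has genus zero, so $b_1=b_2=0$.

If $g$ is nonconstant, Theorem~\ref{thm:exp} and Lemma~\ref{lem:branch} give $M=F\circ\psi$ for a pair $F$ of exponential sums. These are real on $[0,\infty)$, so their coefficients are real. Thus $f_1,f_2\in\cM_\gamma$.

By Section~\ref{sec:proof}, finiteness remains to be checked only in the split case, for a fixed value of $\Phi_0(M)$. Two solutions $M,\tilde M$ then correspond to two points of $Y$, so their fiber distance is constant. Both tend to $(1,1)$ as $z\to0$, and $\nabla\Phi_0(1,1)\ne0$ because $\nabla\Phi(1,1)\ne0$. Near $(1,1)$ the level curves are thus graphs over a fixed disc. By the Schwarz lemma the fiber distance tends to $0$, and hence $M=\tilde M$.
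\end{proof}

\subsection{Generic operations}

We now differentiate the equation with respect to the coefficients of $\Phi$, in the spirit of Clemens's work on generic hypersurfaces \cite{Cle}.

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
The case $a=b=0$ was treated above, so by symmetry assume $a\ge b$ and $a>0$. All nonconstant coefficients of $\Phi$ are positive, and its top homogeneous part is squarefree. Hence $\Phi$ has finitely many critical points and genus $(d-1)(d-2)/2\ge6$. Theorem~\ref{thm:main} gives a pair $p=(p_1,p_2)$ of exponential sums, positive on $[0,\infty)$, with $f_j(\xi)=p_j(\psi(i\xi))$ and
\begin{align}\label{eq:pq}
\Phi(p)=\Phi(q),\qquad q=(e^{as},e^{bs}).
\end{align}
Write $\deg$ and $\ord$ for the largest and smallest frequency in an exponential sum, or in a pair of them. By positivity, $\deg p=a$ and $\deg\nabla\Phi(p)=(d-1)a$.

Let $D_{mn}$ be a derivation of the field $\C$ that sends $c_{mn}$ to $1$ and the other nonconstant coefficients of $\Phi$ to $0$. Let it act on the coefficients of exponential sums. Applying it to \eqref{eq:pq} gives
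\begin{align}\label{eq:derivation}
p_1^mp_2^n-q_1^mq_2^n+\nabla\Phi(p)\cdot D_{mn}p=0.
\end{align}
Taking $(m,n)=(1,0)$ and $(0,1)$, we see that $p=q$ wherever $\nabla\Phi(p)=0$.

If $b/a$ is irrational, then $q$ is injective, so $\nabla\Phi(p)$ has finitely many zeros. If $b/a$ is rational, it has none. Indeed, a critical point of the form $(t^k,t^l)$ would make $c_{10}$ and $c_{01}$ algebraically dependent over the field generated by the higher coefficients. A nonunit exponential sum has infinitely many zeros. Hence $\Phi_x(p)$ and $\Phi_y(p)$ are coprime in any ring of Laurent polynomials containing the sums under consideration.

Put $R=p_1^2+p_1q_1+q_1^2$, so that $\deg R=2a$, and put $W=D_{30}p-R\,D_{10}p$. By \eqref{eq:derivation}, $\nabla\Phi(p)\cdot W=0$. Therefore
\begin{align}
W=h\,\bigl(\Phi_y(p),-\Phi_x(p)\bigr)
\end{align}
for an exponential sum $h$. If $h\ne0$, then $\deg h\le3a-(d-1)a<0$. We show in two cases that $h=0$ and then that $D_{10}p=0$.

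Suppose that $\ord p\ge0$. Then $\nabla\Phi(p(-\infty))\ne0$, since otherwise \eqref{eq:derivation} would give $p(-\infty)=q(-\infty)$, a point where $\Phi_x>0$. So $h$ has no negative frequencies, and $h=0$. From $R\,D_{10}p=D_{30}p$ we see that all frequencies of $D_{10}p$ are at most $-a$. They are also nonnegative, so $D_{10}p=0$.

Suppose that $\ord p=-E<0$. By \eqref{eq:pq}, the lowest coefficient vector of $p$ is a zero of the top part of $\Phi$. Since $c_{0d}\ne0$, it follows that $\ord p_1=-E$ and $\ord R=-2E$. Since the top part is squarefree, $\ord\nabla\Phi(p)=-(d-1)E$. All frequencies of $h$ are therefore at least $(d-4)E$, and again $h=0$. Now the frequencies of $D_{10}p$ are at most $-a$ and at least $E$, so $D_{10}p=0$.

In both cases \eqref{eq:derivation} gives $p_1=q_1$. Since $\Phi$ is strictly increasing in $y$ on the positive quadrant, \eqref{eq:pq} then gives $p_2=q_2$.
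\end{proof}

\subsection{Some open questions}

Our results do not cover operations that are not polynomials, such as the operations $\Phi_L$ of \cite{Koi} for general $L$. For polynomial operations, two natural cases remain.

\begin{question}
Does Theorem~\ref{thm:main} hold for operations of genus one? For which operations of genus zero does it hold?
\end{question}

\begin{question}
Let $\Phi$ be an operation of genus at least two, and suppose that $\Phi(f_1,f_2)$ is a finite Gaussian mixture with arbitrary means and variances. Must $f_1$ and $f_2$ be finite signed Gaussian mixtures?
\end{question}

Theorem~\ref{thm:main} answers the second question when the means are proportional to the variances. For unrelated means, the parameter $\Re\theta$ no longer stays in a compact set.

\appendix

\section{An analyticity lemma}\label{sec:appendix}

The following variant of the analytic implicit function theorem assumes the existence of solutions in place of surjectivity.

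\begin{lemma}\label{lem:analytic}
Let $\mathcal B,\mathcal B'$ be complex Banach spaces, and let $\cR:\C^n\times\mathcal B\to\mathcal B'$ be holomorphic near $(0,0)$. Suppose that $L=\partial_v\cR(0,0)$ satisfies $\|v\|\le C\|Lv\|$ for all $v\in\mathcal B$. Suppose also that for all small $y\in\R^n$ there is $v(y)$ with $\cR(y,v(y))=0$, and that $v(y)\to v(0)=0$ as $y\to0$. Then $v$ is real analytic near $0$.
\end{lemma}

\begin{proof}
Near the origin we have
\begin{align}\label{eq:injective}
\|v-v'\|\le2C\|\cR(y,v)-\cR(y,v')\|.
\end{align}
In particular $v(y)=O(|y|)$. Suppose inductively that $v(y)=P_k(y)+O(|y|^{k+1})$ for a polynomial $P_k$ of degree at most $k$, starting from $P_0=0$. Then $\cR(y,P_k(y))=O(|y|^{k+1})$. If $q$ is its homogeneous part of degree $k+1$, then
\begin{align}
L\bigl(v(y)-P_k(y)\bigr)=-q(y)+O(|y|^{k+2}).
\end{align}
The range of $L$ is closed, so it contains $q(y)$ for all real $y$, and hence all coefficients of $q$. Thus $P_{k+1}=P_k-L^{-1}q$ continues the induction.

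We obtain a formal power series solution. Let $\mathsf N(t,V)$ be the convergent scalar series whose coefficients are the norms of the multilinear Taylor coefficients of $\cR(y,v)-Lv$. It satisfies $\mathsf N(0,0)=\partial_V\mathsf N(0,0)=0$. By induction, the formal solution is majorized by the solution $V(t)$ of $V=C\,\mathsf N(t,V)$, which converges by the ordinary implicit function theorem. So the formal solution converges, and by \eqref{eq:injective} its sum is $v(y)$.
\end{proof}

\end{document}
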